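# Tight Bounds for Adaptive Data Analysis with Low-Sensitivity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who reuses a dataset chooses new questions in light of old answers, and can thereby overfit. Bassily et al. (STOC 2016) proved that differential privacy prevents this for all queries of sensitivity $1/n$. They deduced that $n=\tilde O(\sqrt k/\alpha^2)$ samples answer $k$ such queries to within $\alpha$. For the special case of statistical queries, Gribelyuk et al. (2026) reduced the bound to $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. What is the right bound for the general class?

We answer this question for constant failure probability.

1. We prove a sharper transfer theorem. Using it, we show that $O(\sqrt k/\alpha^2)$ samples suffice, with no logarithmic factors. We also show that $\tilde O(\log|\mathcal X|\log k/\alpha^4)$ samples suffice over a universe $\mathcal X$.
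2. We prove matching lower bounds against *all* mechanisms. Thus low-sensitivity queries are polynomially harder than statistical queries, in both $1/\alpha$ and $\log|\mathcal X|$.

The lower bounds also show that the bound $\tilde O(\log|\mathcal X|\log k/\alpha^3)$ stated by Bassily et al. cannot hold.

## 1 Introduction

Classical guarantees of statistical validity assume that the questions are fixed before the data are seen. In practice, one sample serves many analyses, each informed by the last. Dwork et al. [DFH+15] and Hardt and Ullman [HU14] began the study of how much data this reuse requires.

Bassily, Nissim, Smith, Steinke, Stemmer and Ullman [BNS+16] proved the basic *transfer theorem* for low-sensitivity queries: a mechanism that is stable (differentially private) and accurate on its sample is accurate on the population. They left open whether a different approach could use fewer samples.

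For statistical queries, which are averages of a bounded function of one record, it can. Gribelyuk et al. [GLL+26] let the sample become biased and then learn weights that cancel the bias, saving a factor of $1/\alpha$. We show that no such saving is possible for the full class covered by the transfer theorem, and we determine the optimal error for that class.

### 1.1 Overview of Results

Let $\alpha^*(n,k,\mathcal X)$ be the least error with which a mechanism holding $n$ samples from $\mathcal X$ can answer $k$ adaptive queries of sensitivity $1/n$, with probability $2/3$. Write $d=\log|\mathcal X|$.

**Theorem 1.1 (Optimal Error).** *There are constants $c,C>0$ such that the following hold for all sufficiently large $n$ and all $k\ge2$.*

*(a) For every $\mathcal X$, we have $\alpha^*\le\sqrt{6\pi}\,k^{1/4}/\sqrt n$. If $\log n\le k\le n^2$ and $|\mathcal X|\ge n^{5(k+1)}$, then $\alpha^*\ge c\,k^{1/4}/\sqrt n$.*

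*(b) If $|\mathcal X|\ge n^{15}$ and $U=\min\{k,\ nd\log k,\ n^2\}$, then*
$$\frac{c}{\log^2n}\cdot\frac{U^{1/4}}{\sqrt n}\ \le\ \alpha^*\ \le\ C\log^2n\cdot\frac{U^{1/4}}{\sqrt n}.$$

| Regime | Previous upper bound | Previous lower bound | This work |
|---|---|---|---|
| Unrestricted universe | $\sqrt{k\log(1/\alpha)}/\alpha^2$ [DK22] | $\sqrt k/\alpha+(\log k)/\alpha^2$ ([SU15], folklore) | $\Theta(\sqrt k/\alpha^2)$ |
| $k\ge n^2$ | $d\log^2k/\alpha^4$ [RR10, BNS+16] | $\sqrt d\log k/\alpha^2$ [LT25] | $\tilde\Theta(d\log k/\alpha^4)$ |

*Table 1: Sample complexity of low-sensitivity queries. Lower bounds are for arbitrary mechanisms. The second row hides powers of $\log n$, but not of $\log k$.*

**A Correction.** Corollary 6.2 of [BNS+16] states the bound $\tilde O(d\log k/\alpha^3)$, citing the median mechanism [RR10]. The usual analysis of that mechanism (see [DR14, Ch. 5]) gives only the bound in Table 1, and Theorem 1.1 shows that the stronger statement is false. For $k=n$ and $|\mathcal X|=n^{15}$, it would give error $\tilde O(n^{-1/3})$, whereas the optimal error is $\tilde\Theta(n^{-1/4})$. Statistical queries with these parameters admit error $\tilde O(n^{-1/2})$ [GLL+26].

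**Closest Earlier Work.** Nissim et al. [NSS+18] proved a lower bound of $\tilde\Omega(\sqrt k/\alpha^2)$ for mechanisms that prevent the analyst from finding any query on which the sample is biased. Lyu and Talwar [LT25] proved $\tilde\Omega(\sqrt d\log k/\alpha^3)$ for mechanisms that are also accurate on the sample. Both results concern statistical queries, and [GLL+26] shows that both need their extra assumption. Our bounds assume nothing about the mechanism. De [De12] separated counting queries from low-sensitivity queries under pure differential privacy.

### 1.2 Overview of Techniques

Fix a population $\mathbf P$ and an analyst. Draw $x\sim\mathbf P^n$, let $\Pi$ be the transcript, and obtain $x'$ by independently resampling one uniformly random entry of $x$. Write $f_x$ for the density of the transcript on input $x$, and define
$$\Lambda=\frac{|f_x(\Pi)-f_{x'}(\Pi)|}{f_x(\Pi)+f_{x'}(\Pi)}.$$
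Let $\mathrm{err}^{\mathbf P}$ and $\mathrm{err}_x$ be the largest error of any answer on the population and on the sample, respectively.

**Theorem 1.2 (Transfer Theorem).** *For every mechanism answering queries of sensitivity $1/n$, almost surely*
$$\mathrm{err}^{\mathbf P}\le\mathbb E[\,\mathrm{err}_x+\Lambda\mid\Pi\,].$$
*Hence $\mathbb E\,\Phi(\mathrm{err}^{\mathbf P})\le\mathbb E\,\Phi(\mathrm{err}_x+\Lambda)$ for every convex nondecreasing $\Phi$.*

This inequality yields both the max-KL and the total variation transfer theorems of [BNS+16], and it needs stability only on average. Conditioning on the transcript is the idea of Jung et al. [JLN+20]. We combine it with a symmetrized hybrid argument, as in Chatterjee's covariance identity [Cha08].

**Optimality.** The lower bounds have three steps.

First, we turn a biased sample into a wrong answer. Suppose the analyst finds a set that is underrepresented in the sample. It shares a secret [Sha79] among the members of that set, so that a typical sample can reconstruct the secret but the mechanism's sample cannot. Reweighting does not recover missing shares.

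Second, we find such a set by fingerprinting. We take the one-time pads from [HU14, SU15] and the stopped scores from [NSS+18]. The analysis uses integration by parts, as in [LT25]. We add a projection onto a polytope, which keeps a few records from absorbing all the score.

Third, over a small universe we extract nearly $n$ fingerprinting queries from each $O(\log n)$ bits of a record. These queries average values so large that one outlier could ruin the average. We place the true values in a real error-correcting code (compare [CT05]), which makes the averages Lipschitz on typical datasets.

**Computational Complexity and Scope.** Our first mechanism evaluates each query once. The second enumerates $\mathcal X^n$. The lower bounds are information-theoretic and do not restrict the time needed to evaluate a query. They use the fact that a query takes $n$ records, as in [BNS+16]. We leave open the optimal rate for queries of smaller arity, and the optimal dependence on a vanishing failure probability.

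## 2 Preliminaries

Throughout, $\log$ has base 2 and $n$ is sufficiently large.

### 2.1 Queries and Mechanisms

The universe $\mathcal X$ is finite. A query $q:\mathcal X^n\to\mathbb R$ has *low sensitivity* if changing one entry changes its value by at most $1/n$. Its values therefore span an interval of length at most 1. Put $q(\mathbf P)=\mathbb E_{z\sim\mathbf P^n}\,q(z)$.

The analyst picks $\mathbf P$, and the mechanism receives $x\sim\mathbf P^n$. For $j=1,\dots,k$, the analyst sends a low-sensitivity query $q_j$ and receives an answer $a_j$. Both parties may be randomized and stateful. Define
$$\mathrm{err}^{\mathbf P}=\max_j|a_j-q_j(\mathbf P)|,\qquad \mathrm{err}_x=\max_j|a_j-q_j(x)|.$$

The mechanism is *$(\alpha,\beta)$-accurate* if $\Pr[\mathrm{err}^{\mathbf P}>\alpha]\le\beta$ for every analyst. It is *$(\alpha,\beta)$-sample accurate* if the same holds for $\mathrm{err}_x$. Thus $\alpha^*$ is the infimum of the $\alpha$ for which an $(\alpha,1/3)$-accurate mechanism exists. For upper bounds we may fix the analyst's coins.

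Estimating the bias of one coin gives the standard bound
$$\alpha^*=\Omega(1/\sqrt n).\tag{1}$$

### 2.2 Max-KL Stability

A mechanism is *$(\varepsilon,\delta)$-max-KL stable*, or differentially private, if $\int(f_x-e^\varepsilon f_{x'})_+\le\delta$ for every analyst and all $x,x'$ differing in one entry. Stability survives post-processing. When several stable interactive mechanisms are interleaved, their parameters add [Lyu22, VZ23].

**Lemma 2.1 (Sparse Vector [DR14, §3.6]).** *For integers $B,K\ge1$ and $\varepsilon,\delta,\beta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-stable test with the following behavior. It labels up to $K$ adaptive low-sensitivity queries $p$ as "above" or "below", stopping at the $B$-th "above". With probability at least $1-\beta$, every "above" has $p(x)>-\gamma$ and every "below" has $p(x)\le\gamma$, where*
$$\gamma=O\left(\frac{\sqrt{B\log(1/\delta)}\,\log(BK/\beta)}{\varepsilon n}\right).$$

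### 2.3 Two Gaussian Facts

**Lemma 2.2 (Second-Order Stein Identity [BZ21]).** *Let $\theta$ have a Gaussian density $e^{-\Psi}$ on a Euclidean space $V$, and let $F:V\to V$ be Lipschitz. Then $Y=\operatorname{div}F-\langle F,\nabla\Psi\rangle$ satisfies*
$$\mathbb EY=0,\qquad \mathbb EY^2=\mathbb E\left[\langle F,(\nabla^2\Psi)F\rangle+\operatorname{tr}\big((\nabla F)^2\big)\right].$$

This follows from the standard Gaussian case by an affine change of variables.

**Lemma 2.3 ([DS01]).** *Let $W$ be an $a\times b$ matrix of independent standard Gaussians, and let $y>0$. Each of the following fails with probability at most $e^{-y^2/2}$:*
$$\|W\|\le\sqrt a+\sqrt b+y,\qquad \min_{\|w\|_2=1}\|Ww\|_2\ge\sqrt a-\sqrt b-y.$$

## 3 From Average Stability to Accuracy

We first show that conditioning on the transcript moves the mean of a query by at most the conditional mean of $\Lambda$.

**Lemma 3.1 (Conditional De-Correlation).** *If $q$ is a low-sensitivity query determined by $\Pi$, then almost surely*
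$$\big|\mathbb E[q(x)\mid\Pi]-q(\mathbf P)\big|\le\mathbb E[\Lambda\mid\Pi].$$

*Proof.* Fix a transcript $\omega$, and hence $q$. Write $f(x)=f_x(\omega)$. Draw $x,y\sim\mathbf P^n$ independently. Let $x^{(i)}$ be $x$ with $x_i$ replaced by $y_i$, and let $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. Then
$$\mathbb E\big[f(x)(q(x)-q(\mathbf P))\big]=\sum_{i=1}^n\mathbb E\big[f(x)(q(z^{i-1})-q(z^i))\big].$$
Swapping $x_i$ and $y_i$ preserves the distribution, sends $x$ to $x^{(i)}$, and exchanges $z^{i-1}$ with $z^i$. So the $i$-th term equals
$$\tfrac12\,\mathbb E\big[(f(x)-f(x^{(i)}))(q(z^{i-1})-q(z^i))\big].$$
By sensitivity, the sum has absolute value at most
$$\tfrac12\,\mathbb E|f(x)-f(x')|=\mathbb E\left[f(x)\,\frac{|f(x)-f(x')|}{f(x)+f(x')}\right].$$
The equality holds because $(x,x')$ is exchangeable, with the convention $0/0=0$. Divide by $\mathbb Ef(x)$ and apply Bayes' rule. ∎

The lemma can hold with equality. Apply $\varepsilon$-randomized response to uniform bits, and let $q$ be the fraction of agreement with the output. Both sides then equal $\frac12\tanh(\varepsilon/2)$.

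*Proof of Theorem 1.2.* For each $j$, Lemma 3.1 gives
$$|a_j-q_j(\mathbf P)|\le\big|\mathbb E[a_j-q_j(x)\mid\Pi]\big|+\mathbb E[\Lambda\mid\Pi]\le\mathbb E[\mathrm{err}_x+\Lambda\mid\Pi].$$
Take the maximum over $j$, and then apply Jensen's inequality. ∎

**Corollary 3.2.** *Suppose a mechanism is $(\varepsilon,\delta)$-stable and $(\alpha,\beta)$-sample accurate, and each $a_j$ lies in $[\min q_j,\max q_j]$. Then for every $\eta>0$ it is*
$$\big(\alpha+\tanh(\varepsilon/2)+\eta,\ (\beta+\delta)/\eta\big)\text{-accurate.}$$

*Proof.* Let $\lambda=\tanh(\varepsilon/2)$, so that $(1+\lambda)/(1-\lambda)=e^\varepsilon$. By exchangeability,
$$\mathbb E(\Lambda-\lambda)_+=\tfrac12\,\mathbb E\!\int\big(|f_x-f_{x'}|-\lambda(f_x+f_{x'})\big)_+=(1-\lambda)\,\mathbb E\!\int(f_x-e^\varepsilon f_{x'})_+\le\delta.$$
Also $\mathbb E(\mathrm{err}_x-\alpha)_+\le\beta$, since $\mathrm{err}_x\le1$. Apply Theorem 1.2 with $\Phi(u)=(u-\alpha-\lambda)_+$, and then Markov's inequality. ∎

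The range condition can be enforced by truncating the answers, as in [BNS+16]. The corollary recovers their main theorem, and it improves the term $e^\varepsilon-1$ of [JLN+20] to $\tanh(\varepsilon/2)$.

## 4 Applications

### 4.1 Few Queries

Following [DK22], we add bounded noise. We use the cosine-squared density, the classical minimizer of Fisher information on an interval (see [Bic81]).

**Theorem 4.1.** *For all $n,k,\mathcal X$, there is a mechanism with $\mathbb E[(\mathrm{err}^{\mathbf P})^2]\le2\pi\sqrt k/n$.*

*Proof.* Let $\psi(y)=w^{-1/2}\cos(\pi y/2w)$ on $[-w,w]$, and $\psi=0$ elsewhere. Answer $q_j(x)$ plus independent noise of density $\psi^2$. Then $\mathrm{err}_x\le w$.

For $|y|\le1/n$, we have $\|\psi(\cdot+y)-\psi\|_2^2\le y^2\|\psi'\|_2^2\le\pi^2/(4w^2n^2)$. Therefore
$$\int\psi(\cdot+y)\,\psi\ge1-\eta,\qquad\text{where }\eta=\frac{\pi^2}{8w^2n^2}.$$
Integrating out the answers from last to first gives $\int\sqrt{f_xf_{x'}}\ge(1-\eta)_+^k\ge1-k\eta$. Hence
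$$\mathbb E\Lambda^2=\frac12\,\mathbb E\!\int\frac{(f_x-f_{x'})^2}{f_x+f_{x'}}\le\mathbb E\!\int\big(\sqrt{f_x}-\sqrt{f_{x'}}\big)^2\le2k\eta.$$
By Theorem 1.2, the root mean square of $\mathrm{err}^{\mathbf P}$ is at most $w+\pi\sqrt k/(2wn)$. Take $w^2=\pi\sqrt k/(2n)$. ∎

Markov's inequality gives the upper bound in Theorem 1.1(a).

### 4.2 Many Queries

The median mechanism [RR10] maintains a set of candidate datasets and halves it after each wrong prediction. We refine it by sorting queries according to how many candidates dissent from the median. If few dissent, a wrong prediction eliminates almost everything. If many dissent, even a right prediction makes progress, so there are few such queries.

**Theorem 4.2.** *For $k,|\mathcal X|\ge2$, we have $\alpha^*=O\big((d\log k/n)^{1/4}\log^2n\big)$.*

*Proof.* Put $\varepsilon=(d\log k/n)^{1/4}\log^2n$. Since $\alpha^*\le1$, we may assume $\varepsilon\le1/2$. Let $R=nd\le n^2$ and $h=\lceil\log\log k\rceil=O(\log n)$.

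For $i=0,\dots,h$, start a test from Lemma 2.1 with stability $(\varepsilon/(h+1),n^{-2})$, failure probability $n^{-2}$, and budgets
$$B_i=\lfloor2R/2^i\rfloor+1,\qquad K_i=\big\lceil4(R+1)\,2^{2^{i+1}}\big\rceil.$$
Since $2^i\le2\log k\le2R$, we have
$$\sqrt{B_i}\,\log(B_iK_in^2)=O\big(\sqrt{R/2^i}\,(2^i+\log n)\big)=O\big(\sqrt{R\log k}\,\log n\big).$$
So the tests have a common tolerance $\gamma=O\big(\sqrt{R\log k}\,\log^{5/2}n/(\varepsilon n)\big)$.

> **The mechanism.** Initially $\mathcal C=\mathcal X^n$. On query $q$, repeat the following pass.
>
> 1. Let $\mu$ be a median of $q$ on $\mathcal C$. For $\sigma=\pm1$, let $\mathcal C_{\sigma,i}=\{z\in\mathcal C:\sigma(q(z)-\mu)>2i\gamma\}$.
> 2. For each $\sigma$, take the largest $i\le h$ with $|\mathcal C_{\sigma,i}|\le2^{-2^i}|\mathcal C|$. (The index $0$ qualifies.) Send $\sigma(q-\mu)-(2i+1)\gamma$ to test $i$.
> 3. For each "above", intersect $\mathcal C$ with $\mathcal C_{\sigma,i}$. For each "below", remove $\mathcal C_{\sigma,i+1}$ from $\mathcal C$.
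> 4. If both replies were "below", answer $\mu$ and go to the next query.
>
> If $\mathcal C$ becomes empty or a required test has stopped, answer all remaining queries by their values on a fixed dataset.

The mechanism sees $x$ only through the tests, so it is $(\varepsilon,(h+1)/n^2)$-stable.

Suppose all tests respect their tolerance. Then $x$ never leaves $\mathcal C$, whose initial size is $2^R$. We check that no budget is exceeded.

- An "above" from test $i$ shrinks $\mathcal C$ by a factor of at least $2^{2^i}$. This occurs in at most $R/2^i$ passes.
- For $i<h$, a "below" removes more than a $2^{-2^{i+1}}$ fraction of $\mathcal C$, by maximality of $i$. This occurs in at most $R\,2^{2^{i+1}}$ passes.
- There are at most $k+R$ passes in all, and $k\le2^{2^h}$. This bounds the use of test $h$.

Each pass uses a test at most twice, so the budgets suffice. Every answer therefore has sample error at most $2(h+1)\gamma=O(\varepsilon)$, except with total probability $(h+1)/n^2$. Apply Corollary 3.2 with $\eta=\varepsilon$. ∎

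Theorems 4.1 and 4.2, together with $\alpha^*\le1$, give the upper bound in Theorem 1.1(b).

## 5 From Overfitting to Inaccuracy

Fix a field $\mathbb F$ whose size $N$ is a power of two with $n^4\le N<2n^4$. For an attack with $r$ rounds, assume $|\mathcal X|\ge N^{r+2}$. We work in $\mathbb F^{r+2}\subseteq\mathcal X$, and queries read any other record as a fixed element of $\mathbb F^{r+2}$.

For each *identity* $v\in\mathbb F$, the analyst draws independent uniform *pads* $\kappa_0(v),\dots,\kappa_r(v)\in\mathbb F$. The population $\mathbf P$ is uniform on the $N$ records $(v,\kappa_0(v),\dots,\kappa_r(v))$. Let $I$ be the set of identities in the mechanism's sample.

### 5.1 A Secret-Sharing Lemma

**Lemma 5.1.** *Suppose the analyst has not yet used $\kappa_0$, and holds a set $T\subseteq\mathbb F$ and an integer $0\le D\le n$. It can ask one low-sensitivity query with the following property. Conditioned on any sample and history with $|I\cap T|\le D$, with probability at least $1/2$ the answer has error at least*
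$$\frac12\left(\frac{|T|}N-\frac{D+1}n\right).$$

*Proof.* Fix a set containing exactly half the elements of $\mathbb F$. Call a polynomial of degree at most $D$ *positive* if its coefficient of degree $D$ lies in this set. Draw a uniform polynomial $p$ of degree at most $D$, and form the table $e(v)=\kappa_0(v)+p(v)$ for $v\in T$.

For a polynomial $p'$ and a dataset $z$, let $A_{p'}(z)$ count the $v\in T$ for which $z$ contains a record with identity $v$ and zeroth pad $e(v)-p'(v)$. Ask
$$q(z)=\frac1n\max\Big\{D,\ \max_{p'\text{ positive}}A_{p'}(z)\Big\}.$$
Each $A_{p'}$ has sensitivity 1, so $q$ has low sensitivity.

If $p$ is not positive, each positive $p'$ agrees with it on at most $D$ points. Hence $q(\mathbf P)=D/n$. If $p$ is positive, then for $z\sim\mathbf P^n$ the value $A_p(z)$ counts all distinct identities of $z$ in $T$. Hence $q(\mathbf P)\ge|T|/N-n/N\ge|T|/N-1/n$.

Outside $I$, the table is uniform and independent of $p$. So the mechanism's view depends on $p$ only through its values on $I\cap T$. Any $D$ or fewer values of $p$ are independent of its coefficient of degree $D$. The answer is therefore independent of whether $p$ is positive. With probability $1/2$, it lies on the wrong side of the midpoint of $D/n$ and $|T|/N-1/n$. ∎

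### 5.2 From Estimation to Overfitting

To find $T$, we force the mechanism to estimate the mean of a Gaussian.

Let $V\subseteq\mathbb R^M$ be a subspace of dimension $t\ge1$, where $M\le n$. For $\theta\in V$ and $\phi\in[0,1]$, define a distribution $Q_{\theta,\phi}$ on *labels*. With probability $1-\phi$, the label is $\bot$. Otherwise it is
$$(u,\ \lfloor\theta_u+\xi\rceil),\qquad u\text{ uniform in }[M],\quad \xi\sim\mathcal N(0,1),$$
where $\lfloor\cdot\rceil$ rounds to the nearest point of $\frac1n\mathbb Z\cap[-n,n]$. We call the two components the *group* and the *value*. There are at most $N$ labels, so we encode them in $\mathbb F$ and read unused elements as $\bot$.

Given $\rho>0$, put $s=1600\rho\sqrt{M/t}$. Let $\nu$ be the centered Gaussian on $V$ with covariance $s^2\,\mathrm{Id}_V$.

**Definition 5.2 (Probe).** An *$(\alpha,\rho)$-probe of size $J$* for $V$ consists of:

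- low-sensitivity functions $g_1,\dots,g_J$ of $n$ labels;
- a decoder mapping $(\phi,a_1,\dots,a_J)$ to some $\hat\theta\in V$;
- a set of *good* $\theta$, of $\nu$-measure at least $0.99$.

We require $\|\hat\theta-\theta\|_2\le\rho\sqrt{t/2}$ whenever $\theta$ is good, $\phi\ge1/2$, and $|a_j-g_j(Q_{\theta,\phi})|\le2\alpha$ for all $j$.

**Theorem 5.3.** *There is a constant $C_1$ with the following property. Let $n^{-1/2}\le\alpha\le1/6$, and suppose an $(\alpha,\rho)$-probe of size $J$ exists. Suppose also that $r\le n^2$, $rJ\le2^n$, $rt\ge C_1$, and*
$$\frac{rt}{\rho n\sqrt{r+\ln n}}\ge C_1\alpha.\tag{2}$$
*If $|\mathcal X|\ge N^{r+2}$, then no mechanism is $(\alpha,1/3)$-accurate for $rJ+1$ queries.*

*Proof.* Let $\tau=100\sqrt{r+\ln n}$. Let $\operatorname{Proj}$ be Euclidean projection onto the polytope $V\cap[-1,1]^M$.

> **The analyst.** Start with scores $Z_v=0$ for all $v\in\mathbb F$. In round $b=1,\dots,r$:
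>
> 1. Call $v$ *active* if $|Z_v|\le\tau$, and let $\phi$ be the active fraction.
> 2. Draw a fresh $\theta\sim\nu$. Give each active $v$ an independent label $(u_v,\lfloor\theta_{u_v}+\xi_v\rceil)$, with $u_v$ uniform and $\xi_v$ standard Gaussian. Give the other identities $\bot$.
> 3. Form the table $e_b(v)=\kappa_b(v)+\mathrm{label}(v)$. For each $j\le J$, ask the query that decodes each record by subtracting its $b$-th pad from the table entry for its identity, and then applies $g_j$.
> 4. Decode the answers to $\hat\theta$, and put $F=\operatorname{Proj}((\hat\theta-\theta)/\rho)$.
> 5. For each active $v$, add $F_{u_v}\xi_v$ to $Z_v$.
>
> Finally, put each $v$ in $T$ independently with probability $\frac12-Z_v/(4\tau)$, truncated to $[0,1]$. Apply Lemma 5.1 with $D=\lfloor n(\frac12-3\alpha)\rfloor$.

Decoding acts on each record separately, so all queries have low sensitivity.

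In round $b$, let $\mathcal H_b$ consist of the sample, the mechanism's coins, all earlier rounds, the table $e_b$, and the pairs $(u_v,y_v)$ for active $v\in I$, where $y_v=\theta_{u_v}+\xi_v$. Then $\mathcal H_b$ determines $\hat\theta$. Outside $I$, the table is uniform and independent of everything else drawn in this round. This has two consequences.

**(A)** Given $\mathcal H_b$ and $\theta$, the pairs $(u_v,\xi_v)$ for active $v\notin I$ are independent and have their original distribution.

**(B)** Given $\mathcal H_b$, the vector $\theta$ has density $e^{-\Psi}$ on $V$, where
$$\Psi(\theta)=\frac{\|\theta\|_2^2}{2s^2}+\frac12\sum_{v\in I\text{ active}}(y_v-\theta_{u_v})^2+\text{const}.$$

**Claim 5.4.** *With probability at least $0.95$, all of the following hold.*

1. *The final scores satisfy $|Z_v|\le2\tau$ for every $v$.*
2. *We have $\phi\ge1/2$ in every round.*
3. *The final scores satisfy $\sum_{v\notin I}Z_v\le10\sqrt{Nr}$.*
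4. *Each query $q$ built from a function $g_j$ has $|q(\mathbf P)-g_j(Q_{\theta,\phi})|\le\alpha$.*
5. *The vector $\theta$ is good in at least $r/2$ rounds.*

*Proof.* Item 1 holds if every $|\xi_v|$ is at most $\tau$. This fails with probability at most $2Nr\,e^{-\tau^2/2}=o(1)$.

By (A), the score increments outside $I$ are centered and orthogonal, with variance at most 1. So each $v\notin I$ becomes inactive with probability at most $r/\tau^2\le10^{-4}$. Markov's and Chebyshev's inequalities give items 2 and 3, each with failure probability at most $0.01$.

For item 4, fix $\theta$ and the active set. The mean of $q(\mathbf P)$ over the labels differs from $g_j(Q_{\theta,\phi})$ by at most the probability of a collision among $n$ random identities. This is at most $n^2/N\le\alpha/2$. Changing one label changes $q(\mathbf P)$ by at most $1/N$. By McDiarmid's inequality and a union bound, item 4 fails with probability at most $2rJ\,e^{-N\alpha^2/2}=o(1)$.

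Item 5 fails with probability at most $0.02$, by Markov's inequality. ∎

**Claim 5.5.** *Let $r^*$ count the rounds in which $\|\hat\theta-\theta\|_2\le\rho\sqrt{t/2}$. With probability at least $0.98$,*
$$\sum_{v\in I}Z_v\ge\frac{r^*t}{2\rho}-\frac{rt}{8\rho}.$$

*Proof.* Condition on $\mathcal H_b$, and view $F$ as a Lipschitz function of $\theta\in V$. Let $Y_b$ be the variable that Lemma 2.2 associates with $F$ and the density in (B). The increase of $\sum_{v\in I}Z_v$ in round $b$ equals
$$Y_b-\operatorname{div}F+\langle F,\theta\rangle/s^2.\tag{3}$$

*The divergence.* Projection onto a polytope is piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the directions of the smallest face containing the image. Thus $-\rho\nabla F$ is almost surely the orthogonal projection onto
$$\{w\in V:\ w_u=0\text{ whenever }|F_u|=1\}.$$
In particular, $-\operatorname{div}F\ge0$ and $\operatorname{tr}((\nabla F)^2)\le t/\rho^2$.

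In a round counted by $r^*$, we have $\|F\|_2^2\le t/2$, because the polytope contains $0$. So at most $t/2$ coordinates have $|F_u|=1$, and $-\operatorname{div}F\ge t/(2\rho)$.

*The fluctuation.* We have $\langle F,(\nabla^2\Psi)F\rangle\le n+M/s^2\le n+t/\rho^2$. Hence the $Y_b$ are martingale differences with $\mathbb EY_b^2\le n+2t/\rho^2$. With probability at least $0.99$,
$$\Big|\sum_bY_b\Big|\le10\sqrt{rn}+\frac{15\sqrt{rt}}\rho\le\frac{rt}{16\rho}.$$
The last step holds for large $C_1$, because $rt\ge C_1$ and (2) gives $rt/\rho\ge C_1\sqrt{rn}$.

*The prior.* In each round, $\mathbb E|\langle F,\theta\rangle|/s^2\le\sqrt{Mt}/s=t/(1600\rho)$. With probability at least $0.99$, these terms total at most $rt/(16\rho)$ in absolute value.

Summing (3) over the rounds proves the claim. ∎

By Chebyshev's inequality, with probability at least $0.98$ the counts $|I\cap T|$ and $|T|$ are within $5\sqrt n$ and $5\sqrt N$ of their respective conditional means. This event and the events of both claims hold together with probability at least $0.9$.

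Suppose they hold, and suppose the first $rJ$ answers are $\alpha$-accurate. Items 2, 4 and 5 and the probe property give $r^*\ge r/2$. So $\sum_{v\in I}Z_v\ge rt/(8\rho)$. By (2), for large $C_1$,
$$|I\cap T|\le\frac n2-\frac{rt}{32\rho\tau}+5\sqrt n\le\frac n2-3\alpha n.$$
Hence $|I\cap T|\le D$. On the other hand, items 1 and 3 give
$$\frac{|T|}N\ge\frac12-\frac{10\sqrt{Nr}+2\tau n}{4\tau N}-\frac5{\sqrt N}\ge\frac12-\frac1n.$$
None of these events involves $\kappa_0$ outside $I$. By Lemma 5.1, with conditional probability at least $1/2$ the last answer has error at least $\frac12(3\alpha-2/n)>\alpha$. So some answer is inaccurate with probability at least $0.45>1/3$. ∎

## 6 Tightness of the Upper Bounds

It remains to construct probes. Whenever the target error $\alpha$ below is smaller than $n^{-1/2}$, the bound $\alpha^*=\Omega(\alpha)$ follows from (1). We therefore assume $\alpha\ge n^{-1/2}$.

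### 6.1 Warmup: Large Universes

*Proof of the lower bound in Theorem 1.1(a).* Take $M=t=J=1$. Let $g$ be the fraction of the $n$ labels that have a positive value. Then
$$g(Q_{\theta,\phi})=\phi\cdot\Pr[\theta+\xi>1/(2n)].$$
For $|\theta|\le1$ and $\phi\ge1/2$, the derivative in $\theta$ is at least $1/10$.

Call $\theta$ good if $|\theta|\le1$. Decode to the $\hat\theta\in[-1,1]$ for which $g(Q_{\hat\theta,\phi})$ is closest to the answer. A $2\alpha$-accurate answer gives $|\hat\theta-\theta|\le40\alpha$. So this is an $(\alpha,60\alpha)$-probe once $\alpha$ is below a small constant.

Apply Theorem 5.3 with $r=k-1\ge\ln n$. The universe is large enough, since $N^{r+2}\le n^{5(k+1)}$. Condition (2) holds for $\alpha=c\,k^{1/4}/\sqrt n$ with $c$ small. ∎

### 6.2 Small Universes

This attack spends one pad on each query. We now construct a probe that gets many queries from a single pad. For a vector $w$, let $w_A$ agree with $w$ on $A$ and vanish elsewhere.

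**Lemma 6.1.** *There is $c_0\in(0,1)$ such that, for every $M\ge1/c_0$, some subspace $V\subseteq\mathbb R^M$ of dimension $t=\lceil c_0M\rceil$ has the following properties.*

*(i) We have $\|w_A\|_2^2\le\frac12\|w\|_2^2$ for all $w\in V$ and all $|A|\le c_0M$.*

*(ii) For each integer $1\le\ell\le c_0M$, there is a set $\Sigma\subseteq\{\pm1\}^M$ of size at most $(2M)^{2\ell}$ with*
$$\max_{\sigma\in\Sigma}|\langle\sigma,w\rangle|\ge\tfrac12\sqrt\ell\,\|w\|_2\qquad\text{for all }w\in V.$$
*For $\ell=1$, size $2M$ suffices.*

*Proof.* (i) Let $V$ be the column span of a Gaussian $M\times t$ matrix. Apply Lemma 2.3, with $y=\sqrt M/10$, to this matrix and to each submatrix of $\lfloor c_0M\rfloor$ rows. For small $c_0$, the total failure probability is at most $(1+(e/c_0)^{c_0M})e^{-M/200}<1$. When nothing fails, the matrix has least singular value at least $0.8\sqrt M$, and each submatrix has norm at most $0.2\sqrt M$.

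(ii) Polynomials of degree less than $2\ell$ over a binary field of size in $[M,2M)$ give a $2\ell$-wise independent sign vector $\sigma$ with support of the stated size. Expand $\mathbb E\langle\sigma,w\rangle^{2\ell}$. All surviving terms are nonnegative. Keeping those in which $\ell$ distinct indices each occur twice gives
$$\mathbb E\langle\sigma,w\rangle^{2\ell}\ge\frac{(2\ell)!}{2^\ell\ell!}\sum_{u_1,\dots,u_\ell\text{ distinct}}\ \prod_iw_{u_i}^2\ge\Big(\frac\ell2\Big)^\ell\Big(\frac{\|w\|_2^2}2\Big)^\ell.$$
The last step sums over one index at a time and uses (i).

For $\ell=1$, restrict the rows of a Hadamard matrix of order in $[M,2M)$ to $M$ columns. The average of $\langle\sigma,w\rangle^2$ over these rows is $\|w\|_2^2$. ∎

Fix such a $V$ with $M\le n/(100\ln n)$, and let $H$ be the orthogonal projection onto it. Put $L=10\sqrt{\ln n}$ and $m=n/(4M)$. For a list $z$ of $n$ labels, let $\bar y(z)\in\mathbb R^M$ record the mean value in each group. Call $z$ *regular* if:

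- every group contains at least $m$ labels;
- any two values in one group differ by at most $L$;
- $\|(\mathrm{Id}-H)\bar y(z)\|_\infty\le L$.

Although values may be as large as $n$, the group means vary slowly over regular lists.

**Lemma 6.2 (Main Technical Lemma).** *If $z$ and $z'$ are regular and differ in $h\le c_0n/4$ positions, then*
$$\|\bar y(z)-\bar y(z')\|_1\le40LMh/n.$$

*Proof.* Let $w=\bar y(z)-\bar y(z')$. Call position $i$ *shared* if $z_i=z_i'$, and let $A$ be the set of groups with no shared position. Each such group contains at least $m$ unshared positions of $z$. So $|A|\le h/m\le c_0M$.

Suppose $u\notin A$, and group $u$ has $h_u$ unshared positions in $z$. Then $\bar y_u(z)$ is within $L\min\{1,h_u/m\}$ of the mean of the shared values in that group. The analogous bound holds for $z'$. Hence
$$\|w_{A^c}\|_\infty\le2L,\qquad\|w_{A^c}\|_1\le2Lh/m,\qquad\|w_{A^c}\|_2\le2L\sqrt{h/m}.$$

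By Lemma 6.1(i), the principal submatrix of $H$ on $A$ has norm at most $1/2$. Restricting the identity $w=(\mathrm{Id}-H)w+Hw_A+Hw_{A^c}$ to $A$ gives
$$\|w_A\|_2\le2L\sqrt{|A|}+\tfrac12\|w_A\|_2+\|w_{A^c}\|_2.$$
So $\|w_A\|_2\le8L\sqrt{h/m}$, and Cauchy–Schwarz gives $\|w_A\|_1\le8Lh/m$. In total, $\|w\|_1\le10Lh/m=40LMh/n$. ∎

**Lemma 6.3.** *There is $c_1>0$ such that the following holds. Let $1\le\ell\le c_0M$, take $\Sigma$ from Lemma 6.1, and let $n^{-1/2}\le\alpha\le c_1/\sqrt{\ln n}$. Then $V$ has an $(\alpha,\rho)$-probe of size $|\Sigma|$ with $\rho=\Theta(L\alpha\sqrt{M/\ell})$.*

*Proof.* Set $\rho=480LM\alpha\sqrt{2/(\ell t)}$.

*The functions.* For $\sigma\in\Sigma$ and regular $z$, let $g_\sigma(z)$ be $\langle\sigma,\bar y(z)\rangle/(40LM)$, truncated to $[-c_0/8,c_0/8]$. Its values on regular lists at Hamming distance $h$ differ by at most $h/n$. This follows from Lemma 6.2 if $h\le c_0n/4$, and from the truncation otherwise. The standard Lipschitz extension
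$$g_\sigma(z)=\min_{z'\text{ regular}}\big\{g_\sigma(z')+\operatorname{dist}(z,z')/n\big\}$$
therefore has low sensitivity on all lists and leaves the values on regular lists unchanged.

*The good set.* Call $\theta$ good if $\|\theta\|_\infty\le n/2$ and $|\langle\sigma,\theta\rangle|\le5c_0LM$ for all $\sigma\in\Sigma$. Under $\nu$, each $\langle\sigma,\theta\rangle$ is Gaussian with standard deviation at most $s\sqrt M=O(L\alpha M/\sqrt\ell)$. Since $|\Sigma|\le n^{2\ell}$, with probability $1-o(1)$ all of them are $O(L\alpha M\sqrt{\ln n})$ in absolute value. This is at most $5c_0LM$ for small $c_1$. Likewise $\|\theta\|_\infty=O(s\sqrt{\ln n})\le n/2$ with probability $1-o(1)$.

*The population values.* Let $\theta$ be good, $\phi\ge1/2$, and $z\sim Q_{\theta,\phi}^n$. Each group has expected size at least $2m\ge50\ln n$. Except with probability $O(1/n)$, every group has size at least $m$ and every noise variable has absolute value at most $4\sqrt{\ln n}$. In that case
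$$\bar y(z)=\theta+\bar\xi+\zeta,$$
where $\bar\xi$ contains the group means of the noise, and the rounding error satisfies $\|\zeta\|_\infty\le1/n$.

Given group sizes that are all at least $m$, the coordinates of $\bar\xi$ are independent centered Gaussians of variance at most $1/m$. So each coordinate of $(\mathrm{Id}-H)\bar\xi$ is Gaussian with variance at most 1. Also $(\mathrm{Id}-H)\theta=0$ and $\|\zeta\|_2\le1$. Thus $z$ is regular except with probability $O(1/n)$.

Moreover, $\langle\sigma,\bar\xi\rangle/M$ has conditional standard deviation at most $1/\sqrt{Mm}=2/\sqrt n$. Since $\theta$ is good, $\langle\sigma,\theta\rangle/(40LM)$ lies in the truncation interval. We conclude that
$$\Big|g_\sigma(Q_{\theta,\phi})-\frac{\langle\sigma,\theta\rangle}{40LM}\Big|\le\frac1{20L\sqrt n}+O(1/n)\le\alpha.$$

*The decoder.* Output the shortest $\hat\theta\in V$ for which every $\langle\sigma,\hat\theta\rangle/(40LM)$ is within $3\alpha$ of the corresponding answer, or $0$ if none exists. If the answers are $2\alpha$-accurate, then $\theta$ is feasible. Hence $|\langle\sigma,\hat\theta-\theta\rangle|\le240LM\alpha$ for all $\sigma\in\Sigma$. Lemma 6.1(ii) gives
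$$\|\hat\theta-\theta\|_2\le480LM\alpha/\sqrt\ell=\rho\sqrt{t/2}.\qquad∎$$

*Proof of the lower bound in Theorem 1.1(b).* By (1), we may assume that $k$ exceeds a large constant. Put
$$M_0=\Big\lfloor\frac n{100\ln n}\Big\rfloor,\qquad r_0=\Big\lfloor\frac d{\log N}\Big\rfloor-2.$$
Since $|\mathcal X|\ge n^{15}\ge N^3$, we have $r_0\ge1$ and $r_0=\Omega(d/\log n)$. Choose the parameters as follows.

- If $k\le n^{10}$, take $\ell=1$, $M=\min\{M_0,\lfloor k/4\rfloor\}$, and $r=\min\{r_0,n,\lfloor k/(4M)\rfloor\}$. The attack asks at most $2Mr+1\le k$ queries.
- If $k>n^{10}$, take $M=M_0$, $r=\min\{r_0,n\}$, and $\ell=\lfloor\min\{\log k/(4\log n),\ c_0M,\ n/r\}\rfloor$. The attack asks at most $n^{2\ell+1}+1\le n\sqrt k+1\le k$ queries.

In both cases, $N^{r+2}\le|\mathcal X|$, $rt\ge C_1$, and $r|\Sigma|\le2^n$. Checking each term of the minima gives
$$\Omega(U/\log^3n)\le rM\ell\le n^2.$$

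Take $\alpha=c_2(rM\ell)^{1/4}/\sqrt{n\ln n}$ for a small constant $c_2$. Then $\alpha\le c_1/\sqrt{\ln n}$, so Lemma 6.3 supplies a probe. The left side of (2) is
$$\Omega\left(\frac{\sqrt{rM\ell}}{\alpha n\ln n}\right)=\Omega(\alpha/c_2^2),$$
so (2) holds for small $c_2$. Theorem 5.3 now gives
$$\alpha^*=\Omega\left(\frac{U^{1/4}}{\sqrt n\,\log^{5/4}n}\right),$$
which implies the stated bound. ∎
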